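# Optimal Histograms without the Full Table: Faster Exact Algorithms for Noisy and for Piecewise Monotone Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A V-Optimal histogram divides $N$ frequencies into $B$ buckets with the least sum squared error. Jagadish et al. compute it in $O(N^2B)$ time by filling a table of $NB$ cells. However quickly a cell is evaluated, this approach remains quadratic when the number of buckets is large.

In this paper, we give deterministic exact algorithms that evaluate only a narrow corridor of the table. All bounds count operations on real numbers. On every input, the optimum is found in $O(N\min\{B,\,W+\log N\}\log^2N)$ time, where $W$ measures how far the space-error curve stays nearly straight around $B$. If an arbitrary positive vector is perturbed by independent log-normal factors of relative size $\sigma\le1$, the same algorithm takes $O(\sigma^{-1}N^{3/2}\log^3N)$ time for every $B$, with high probability. The same holds for additive Gaussian noise of size $\sigma$ relative to the largest frequency. Finally, for vectors made of $\rho$ monotone runs, we give an algorithm with worst-case time $O(\rho N\log^3N)$ for every $B$.

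## 1 Introduction

A histogram summarizes a frequency vector by cutting it into buckets and keeping one average for each. Its accuracy depends on where the cuts are placed. Jagadish, Koudas, Muthukrishnan, Poosala, Sevcik and Suel showed that the best placement under the sum squared error can be found in $O(N^2B)$ time [JKM+98, Theorem 1]. Their dynamic program has a cell for each prefix length and bucket count, and spends $O(N)$ time on each cell.

Faster evaluation of cells can bring the time down to about $NB$, but no further. We take $NB$ as the bound to beat, and ask two questions.

(1) Can most cells be ruled out before they are evaluated, without losing the exact optimum?

(2) For which data does this remove the dependence on $B$?

**Our Contributions.** Section 4.1 sets up the baseline: any chosen set of cells can be evaluated in $O(\log^2N)$ time per cell. The main results bound the number of cells needed.

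In Section 4.2, we charge a price for each bucket and use three nearby prices to confine the optimum to a corridor. This gives time $O(N\min\{B,W+\log N\}\log^2N)$ on every input (Theorem 1). The *flatness* $W$ is defined in Section 3.

In Section 4.3, we obtain time $O(\rho N\log^3N)$ for vectors with $\rho$ monotone runs (Theorem 2). In particular, unimodal vectors take near-linear time for every $B$. To our knowledge, such a bound was available only for sorted vectors.

In Section 5, we show that a little noise makes the corridor narrow, whatever the underlying vector. Under independent continuous noise of relative size $\sigma$, in the sense of Section 5.1, the algorithm of Theorem 1 takes $O(\sigma^{-1}N^{3/2}\log^3N)$ time with high probability (Theorem 3). Its output is the exact optimum for the noisy vector. For constant $\sigma$ and $B=N/2$, the exponent of $N$ is thus $3/2$, compared with $3$ in [JKM+98] and at least $2$ for any method that fills the table.

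Section 6 treats the error-bounded problem, and Section 7 discusses limitations. We do not claim to beat $NB$ on every input. In particular, Theorem 3 improves on the full table only when $B$ exceeds about $\sigma^{-1}\sqrt N\log N$.

## 2 Related Work

In numerical analysis, the dynamic program goes back to Bellman [Bel61]. In the database community, Guha [Guh05] reduced its space to $O(N)$ while keeping the $O(N^2B)$ time. Faster algorithms are known if one accepts extra error [GKS06], or extra error and extra buckets [ADH+15].

In statistics, the problem is called changepoint detection, and is often solved with a price per bucket in place of a bucket limit [JSB+05]. Pruning is effective in practice [Rig15, MHRF17, RLFR26], and solves the priced problem in linear expected time under a stochastic model with frequent changes [KFE12]. Geometric data structures give approximate solutions [MPST10]. One can search for a price that produces $B$ buckets [HRFB18], but the error is not convex in $B$, so such a price need not exist. Our evaluation routine uses the envelope of parabolas from functional pruning [Rig15, MHRF17] and a stack scan like that of [FH12].

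For sorted vectors, the error satisfies the quadrangle inequality. This led to an $O(NB)$ algorithm [Wu91], to improvements in [AST94, Sch98], and recently to the $O(N\log N)$ algorithm of Chi and Lian [CL26]. Theorem 2 uses their algorithm as a subroutine, along with the path exchanges of this line of work. Chen [Che26] treats costs with few violations of the inequality, but his bound for $B$ buckets retains the factor $NB$.

Discarding states by Lagrangian bounds is classical for constrained shortest paths [HZ80, BC89]. What we add are bounds on the number of states that survive. The input model of Section 5 is that of smoothed analysis [ST04]. The idea behind our proof there comes from statistical physics, where disorder rounds off first-order phase transitions in low dimensions [IM75, AW90, DHP21]. We use no theorem from that literature.

## 3 Definitions and Problem Formulation

Let $F=(F_1,\dots,F_N)$ be a real vector, with $N\ge2$, and let $L=\lceil\log_2N\rceil$. For *boundaries* $0\le a<b\le N$, the bucket $(a,b]$ contains positions $a+1,\dots,b$. Its error is

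$$SSE(a,b)=\min_\mu\sum_{t=a+1}^b(F_t-\mu)^2 .$$

A *histogram* $H$ of an interval is a partition of it into $|H|$ buckets, and $SSE(H)$ is the sum of their errors. Prefix sums of $F_t$ and $F_t^2$ give any bucket error in constant time, and cutting a bucket never increases the error [JKM+98, Lemmas 1 and 2]. Hence $E(k)$, the least error of a $k$-bucket histogram of $(0,N]$, is nonincreasing. We charge unit time for arithmetic, comparisons and square roots.

**Definition 1 (Space-bounded problem):** *Given $F$ and $1\le B<N$, find a histogram with $B$ buckets and error $E(B)$. We call it V-Optimal.*

**Definition 2 (Error-bounded problem):** *Given $F$ and $\eta\ge0$, find a histogram with error at most $\eta$ and as few buckets as possible.*

Let $\hat E$ be the lower convex envelope of $E$ on $\{1,\dots,N\}$. Then $\lambda^*=\hat E(B)-\hat E(B+1)$ is the worth of one more bucket, and

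$$e(k)=\hat E(k)-\hat E(B)+\lambda^*(k-B)$$

is the height of $\hat E$ above a supporting line at $B$. The function $e$ is convex and nonnegative, and $e(B)=0$.

**Definition 3 (Flatness):** *$W$ is the number of $k\in\{1,\dots,N\}$ with $e(k)\le\lambda^*$.*

For example, if $\hat E(k)-\hat E(k+1)$ is proportional to $k^{-\alpha}$ for $B/2\le k\le 2B$, with $\alpha>0$ fixed, then $W=O(\sqrt B)$.

At *price* $\lambda$, the *cost* of $H$ is $SSE(H)+\lambda|H|$. Let $V_\lambda(a,b)$ be the least cost of a histogram of $(a,b]$, with $V_\lambda(a,a)=0$. The *slack* of a histogram is its cost minus this minimum. For $\lambda>0$ and $0<\epsilon\le1/2$, define

$$X(a,b)=\frac{2V_\lambda(a,b)-V_{(1+\epsilon)\lambda}(a,b)-V_{(1-\epsilon)\lambda}(a,b)}{\lambda}.$$

The values of $\lambda$ and $\epsilon$ will be clear from the context.

## 4 Space-Bounded Histograms

We first give a basic algorithm that evaluates any chosen set of cells, and then two ways to choose a small set. Two lemmas prepare the ground.

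**Lemma 1** *For $a\le b\le c$,*

$$0\le V_\lambda(a,b)+V_\lambda(b,c)-V_\lambda(a,c)\le\lambda, \tag{1}$$

$$|X(a,c)-X(a,b)-X(b,c)|\le2. \tag{2}$$

*Moreover, $X\ge0$, and $X=0$ on intervals with at most one position.*

**Proof.** Concatenating histograms gives the lower bound in (1). Cutting a histogram at $b$ adds at most one bucket and no error, which gives the upper bound.

Write $\theta_\lambda$ for the middle term of (1). The difference in (2) equals $(\theta_{(1+\epsilon)\lambda}+\theta_{(1-\epsilon)\lambda}-2\theta_\lambda)/\lambda$, which lies in $[-2,2]$. Finally, $V_\lambda$ is a minimum of linear functions of $\lambda$, so it is concave. On a single position it equals $\lambda$. ∎

**Lemma 2** *Let $S$ and $T$ be sorted sets of boundaries, $n$ in all, with $i\le m<j$ for all $i\in S$ and $j\in T$. Given weights $w_i$, the values $\min_{i\in S}\{w_i+SSE(i,j)\}$ for all $j\in T$, with minimizers, can be found in $O(n\log n)$ time after $O(N)$ preprocessing of $F$.*

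**Proof.** Let $q_i(\mu)=w_i+\sum_{t=i+1}^m(F_t-\mu)^2$ and $M=[\min F-1,\max F+1]$. Up to a term depending only on $j$, we want the minimum over $i\in S$ and $\mu\in M$ of

$$q_i(\mu)+c\mu^2-2s\mu,\qquad c=j-m\ge1,\quad s=F_{m+1}+\dots+F_j .$$

Call $(c,s)$ a *query*. The $q_i$ have distinct coefficients of $\mu^2$, so any two meet at most twice. Their lower envelope on $M$ therefore has at most $2|S|-1$ pieces and can be built in $O(n\log n)$ time [SA95]. A piece $p$ consists of a closed interval $I_p$ of positive length and a polynomial $q_p$. For $\mu\in I_p$, put $Q_{c,s}(p,\mu)=q_p(\mu)+c\mu^2-2s\mu$.

We describe a recursive procedure. It receives any sublist of $r$ pieces in left-to-right order and a list of queries sorted by $c$. It finds the best of these pieces for each query. The median query, with first coordinate $c_0$, is answered by trying every piece.

Next, let $f_p(s)=\min_{\mu\in I_p}Q_{c_0,s}(p,\mu)$. Its derivative is $-2$ times the minimizing $\mu$. So if $p$ precedes $p'$, then $f_p-f_{p'}$ is nondecreasing and runs from $-\infty$ to $+\infty$. A zero can be found in constant time, since each $f_p$ has at most three arcs of degree at most two.

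We build the lower envelope of the $f_p$ by inserting them in order. Each new function takes over a right-hand ray, so a stack does this in $O(r)$ time. Let $p_1<\dots<p_h$ be the surviving pieces. Choose $s_1\le\dots\le s_h$ such that $f_{p_t}$ is lowest at $s_t$, and let $z_t\in I_{p_t}$ be the corresponding minimizer. Then $z_1\le\dots\le z_h$.

*Queries with $c<c_0$.* Let $(p,z)$ be optimal for the query. Adding $(c_0-c)(\mu-z)^2$ to $Q_{c,s}$ leaves its minimum unchanged. The sum equals $Q_{c_0,s'}$ plus a constant, for some $s'$, so a surviving piece attains this minimum. The added term is nonnegative, so that piece is also optimal for the query. We pass these queries to one recursive call on the survivors.

*Queries with $c>c_0$.* The numbers $\kappa_t=s_t+(c-c_0)z_t$ are nondecreasing. Put $\kappa_0=-\infty$ and $\kappa_{h+1}=+\infty$. The difference $Q_{c,s}-Q_{c_0,s_t}$ is a convex function of $\mu$ alone, with derivative $2(\kappa_t-s)$ at $z_t$. Recall that $(p_t,z_t)$ minimizes $Q_{c_0,s_t}$. Hence no piece left of $p_t$ beats it if $\kappa_t\le s$, and no piece right of it beats it if $\kappa_t\ge s$.

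We find $t$ with $\kappa_t\le s<\kappa_{t+1}$ and try $p_t$ and $p_{t+1}$, where they exist. All queries with this $t$ then go to one recursive call on the $r'$ pieces strictly between the two.

To find $t$, number the pieces $1,\dots,r$, and set $p_0=0$ and $p_{h+1}=r+1$. Label each index $x\in\{0,\dots,r\}$ by the $t$ with $p_t\le x<p_{t+1}$. Run a binary search on $x$, stopping at the first probe with the correct label. Since $r'+1$ indices have that label, it takes $O(1+\log\frac{r+1}{r'+1})$ probes.

The recursion has depth $O(\log n)$, because the number of queries halves. Calls at one depth have disjoint pieces and disjoint queries. The search costs of each query telescope to $O(\log n)$. The total is $O(n\log n)$. ∎

### 4.1 Basic Algorithm

Suppose we need $D(j)=\min\{w_i+SSE(i,j): i\in S,\ i<j\}$ for all $j\in T$, where $S$ and $T$ may now interleave. Split $S\cup T$ at its median. Recurse on the left half, apply Lemma 2 from the left half to the right half, and recurse on the right half. This takes $O(n\log^2n)$ time.

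Each $D(i)$ is final before $w_i$ is first used. We may therefore set $w_0=0$ and $w_i=D(i)+\lambda$, which gives $w_j=V_\lambda(0,j)$. Thus one *priced pass* finds all $V_\lambda(0,j)$, and a least-cost histogram, in $O(N\log^2N)$ time.

A *cell* is a pair $(j,k)$ with $1\le j\le N$ and $1\le k\le B$. A set $C$ of cells is a *corridor* if some V-Optimal histogram has $(j_k,k)\in C$ for every $k$, where $j_k$ is the right end of its $k$th bucket.

Given a corridor, we process $k=1,\dots,B$ in order. At stage $k$, the set $T$ consists of the $j$ with $(j,k)\in C$. The set $S$ consists of the boundaries reached at stage $k-1$, weighted by their errors. Initially $S=\{0\}$ and $w_0=0$. This finds the best histogram whose cells all lie in $C$.

**Lemma 3** *Given a corridor $C$, a V-Optimal histogram can be computed in $O(N+|C|\log^2N)$ time. With the full table, the time is $O(NB\log^2N)$.*

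### 4.2 A Faster Algorithm Based on Prices

We first locate a suitable price. Let $g$ be the $B$th largest of the gaps $|F_{i+1}-F_i|$. Every $B$-bucket histogram leaves a gap of at least $g$ inside a bucket. Cutting at the $B-1$ largest gaps leaves none greater than $g$. Hence

$$g^2/2\le E(B)\le N^3g^2 .$$

If $g=0$, these cuts are optimal and we stop. Otherwise put $\delta=g^2/(8N^2)$, and consider the prices $t\delta$ for $1\le t\le8N^5+1$. Call $t$ *high* if the priced pass at $t\delta$ returns at most $B$ buckets.

The largest $t$ is high, since its price exceeds $E(B)$. If $t$ is high, comparison with the histogram of singletons gives $E(B)\le t\delta N$, so $t\ge4N$. In particular, $t=1$ is not high. Binary search thus finds a high $t$ such that $t-1$ is not high. We fix $\lambda=t\delta$, and note that $\delta\le\lambda/(4N)$.

**Lemma 4** *At price $\lambda$, the first $k$ buckets of a V-Optimal histogram have slack at most $3\lambda$ on the prefix they cover.*

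**Proof.** Let $H_1$ and $H_2$ be the histograms returned at prices $\lambda$ and $\lambda-\delta$. Then $|H_1|\le B<|H_2|$. At price $\lambda$, their slacks are $0$ and at most $\delta N\le\lambda$.

Cut both at a boundary $x$, which adds at most $2\lambda$ to their total cost, and exchange their left parts. The two results have nonnegative slacks summing to at most $3\lambda$. Let $G_x$ be the one whose left part comes from $H_2$. We have $|G_0|\le B<|G_N|$ and $|G_{x+1}|\le|G_x|+1$, so some $G_x$ has exactly $B$ buckets.

A V-Optimal histogram costs no more than this $G_x$, so its slack is at most $3\lambda$. A prefix cannot have greater slack than the whole, since it could be replaced by a least-cost histogram of that prefix. ∎

Suppose the $k$th bucket ends at $j$. Changing the price by $\pm\epsilon\lambda$ changes the cost of the prefix by $\pm\epsilon\lambda k$. Lemma 4 therefore gives

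$$\frac{V_{(1+\epsilon)\lambda}(0,j)-V_\lambda(0,j)-3\lambda}{\epsilon\lambda}\le k\le\frac{V_\lambda(0,j)-V_{(1-\epsilon)\lambda}(0,j)+3\lambda}{\epsilon\lambda}. \tag{3}$$

So the cells satisfying (3) form a corridor. The two bounds differ by $(X(0,j)+6)/\epsilon$. By Lemma 1, this is at most

$$\omega(\epsilon)=\frac{X(0,N)+8}{\epsilon}.$$

The algorithm tries $\epsilon=2^{-1},\dots,2^{-(L+2)}$, keeps the value with the least $\omega(\epsilon)$, and applies Lemma 3. Finding $\lambda$ and $\epsilon$ takes $O(\log N)$ priced passes. If $B\le L$, it skips these steps and uses the full table. Its running time is

$$O\big(N\min\{B,\ \min_\epsilon\omega(\epsilon)+\log N\}\log^2N\big). \tag{4}$$

**Theorem 1** *For every $F$ and $B$, the algorithm above computes a V-Optimal histogram in $O(N\min\{B,W+\log N\}\log^2N)$ time, where $W$ is the flatness at $B$.*

**Proof.** For any price $\lambda'$, we have $V_{\lambda'}(0,N)=\min_k\{\hat E(k)+\lambda'k\}$. The size of a least-cost histogram attains this minimum. Convexity and $|H_1|\le B<|H_2|$ thus give $\lambda-\delta\le\lambda^*\le\lambda$.

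The set $\{k:e(k)\le\lambda^*\}$ consists of $W$ consecutive integers, including $B$. So $e>\lambda^*$ at distance $W$ from $B$. By convexity and $e\ge0$,

$$e(k)\ge\lambda^*\big(|k-B|/W-1\big)\quad\text{for all }k.$$

Consequently, whenever $|\lambda'-\lambda^*|\le\lambda^*/W$,

$$V_{\lambda'}(0,N)=\hat E(B)+\lambda'B+\min_k\{e(k)+(\lambda'-\lambda^*)(k-B)\}\ge\hat E(B)+\lambda'B-\lambda^* .$$

The algorithm tries some $\epsilon\in(\frac1{8W},\frac1{4W}]$. Both prices $(1\pm\epsilon)\lambda$ are then within $\epsilon\lambda+\delta\le\lambda/(2W)\le\lambda^*/W$ of $\lambda^*$. Since also $V_\lambda(0,N)\le\hat E(B)+\lambda B$, we obtain $X(0,N)\le2$. Hence $\omega(\epsilon)\le80W$, and (4) applies. ∎

### 4.3 An Algorithm for Piecewise Monotone Data

Suppose $(0,N]$ splits into $\rho$ intervals, called *runs*, on each of which $F$ is nondecreasing or nonincreasing. A greedy scan finds such a split with the fewest runs. If $B<\rho$ we use the full table, so assume $B\ge\rho$.

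We need three known facts about a sorted vector [CL26, Corollary 6.1 with its proof, and Lemma 3.5]. A V-Optimal histogram can be found in $O(N\log N)$ time. The least error is convex in the number of buckets. Lastly,

$$SSE(a,c)+SSE(b,d)\le SSE(a,d)+SSE(b,c)\qquad(a\le b<c\le d). \tag{5}$$

Negating values preserves errors, so (5) holds inside every run.

Call a histogram *aligned* if each bucket lies in one run. A bucket that meets two or more runs is *straddling*. Negate the nonincreasing runs, and shift each run to start at height $\Gamma$ above the end of the previous one. Choose $\Gamma>0$ so that $\Gamma^2/2$ exceeds the total error of the $\rho$ runs.

The new vector is sorted, and its V-Optimal histogram $R$ is aligned. We compute $R$ by [CL26]. By convexity, there is a price $\lambda_0\ge0$ at which $R$ has least cost among all aligned histograms of $F$.

For a histogram $H$, let $n_H(x)$ count its boundaries in $(0,x]$, and put $d_H=n_H-n_R$. We will show that $|d_H|$ is small for some V-Optimal $H$. The first step is a path exchange in the style of [AST94].

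Say that $G$ *crowds* $H$ if there are consecutive boundaries $x_0<\dots<x_{m+1}$ of $G$ and $y_0<\dots<y_m$ of $H$, with $m\ge1$, such that $y_0\le x_0$, $x_{m+1}\le y_m$, and $(y_0,y_m]$ lies in one run.

**Lemma 5** *If $G$ crowds $H$ and $m$ is chosen minimal, then $x_i<y_i<x_{i+1}$ for $1\le i<m$. Moving $x_1,\dots,x_m$ to $H$ and $y_1,\dots,y_{m-1}$ to $G$ does not increase $SSE(G)+SSE(H)$.*

**Proof.** If $y_i\le x_i$, the sequences starting at $x_i$ and $y_i$ give a smaller $m$. If $x_{i+1}\le y_i$, so do the sequences ending at $x_{i+1}$ and $y_i$.

For $m\ge2$, apply (5) to $(y_0,x_0,x_1,y_1)$ and to $(y_{m-1},x_m,x_{m+1},y_m)$. The other affected buckets merely change owner. For $m=1$, add the inequalities (5) for $(y_0,x_0,x_1,y_1)$ and $(x_0,x_1,x_2,y_1)$. ∎

The exchange does not apply to straddling buckets. The next lemma will control them.

**Lemma 6** *If $F$ is monotone on an interval $J$ of $n\ge2$ positions, some single cut lowers its error by at least $SSE(J)/(4L)$.*

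**Proof.** We may assume the values are $z_1\le\dots\le z_n$ with sum zero. Let $S_t=z_1+\dots+z_t$. A cut after position $t$ saves $S_t^2/t+S_t^2/(n-t)$. Let $\gamma$ be the largest saving.

If $z_t<0$, then $|S_t|\ge t|z_t|$, so $z_t^2\le\gamma/t$. Symmetrically, $z_t>0$ implies $z_t^2\le\gamma/(n-t+1)$. Summing gives $SSE(J)\le2\gamma(1+\ln n)\le4L\gamma$. ∎

**Lemma 7** *Some V-Optimal histogram $H$ has $|d_H(x)|\le31\rho L$ for all $x$.*

**Proof.** If $\lambda_0=0$, then $R$ has zero error and we take $H=R$. Assume $\lambda_0>0$.

Consider applying Lemma 5 to $R$ and another histogram $G$, in either order. The modified $R$ is still aligned, so its cost at price $\lambda_0$ does not fall. Hence the cost of $G$ does not rise. We keep the modified $G$ and restore $R$. No straddling bucket changes, and $G$ loses no boundary that it shared with $R$. This gives two operations.

- *Removal.* If $G$ crowds $R$, then $G$ loses a bucket and its error rises by at most $\lambda_0$. At each point, $d_G$ falls by $0$ or $1$.
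- *Insertion.* If $R$ crowds $G$, then $G$ gains a bucket and its error falls by at least $\lambda_0$. It shares strictly more boundaries with $R$ than before.

Suppose $(x,y]$ lies in one run and $d_G(y)-d_G(x)\ge3$. If $R$ has $t$ boundaries in $(x,y]$, then at most $t+1$ of its buckets cover $(x,y]$, while $G$ has at least $t+3$ boundaries there. So $G$ crowds $R$. In the same way, $R$ crowds $G$ if $d_G$ falls by at least $3$ somewhere within the span of two boundaries of $G$ in one run.

Let $H$ be a V-Optimal histogram sharing as many boundaries with $R$ as possible. Put $\Delta=\max_x|d_H(x)|$. We may assume $\Delta\ge2\rho+3$. Since $d_H(0)=d_H(N)=0$, the function $d_H$ rises by $\Delta$ over some interval and falls by $\Delta$ over another.

A rise of more than $2\rho$ includes a rise of at least $3$ within one run. Each removal reduces the rise by at most one. We can therefore make three successive removals, obtaining $H'$, $H''$ and $H'''$. This has two consequences.

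First, $R$ does not crowd $H'$. Otherwise an insertion would give a V-Optimal histogram sharing more boundaries with $R$ than $H$ does.

Second, let $J$ be a union of $c\ge2$ consecutive buckets of $R$, lying in one run and inside a straddling bucket of $H$. Merging them cannot lower the cost of $R$, so $SSE(J)\ge(c-1)\lambda_0$. Now cut $H'''$ at both ends of $J$ and at the point given by Lemma 6. The result has at most $B$ buckets, and its error is at most

$$E(B)+3\lambda_0-SSE(J)/(4L).$$

Hence $SSE(J)\le12L\lambda_0$, and $c\le12L+1$. The intersection of a run with a straddling bucket thus contains at most $12L+2$ boundaries of $R$.

Now consider $d_{H'}$ on one run. Between the first and last boundaries of $H'$ in the run, endpoints included, it can fall by at most $2$. The rest of the run consists of at most two parts of straddling buckets. On each of these it can fall by at most $12L+2$. So it falls by at most $24L+6\le30L$ over any subinterval of a run.

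But $d_{H'}$ falls by at least $\Delta-1$ over some interval. Therefore $\Delta\le30\rho L+1$. ∎

By Lemma 7, the cells with $|k-n_R(j)|\le31\rho L$ form a corridor. There are $O(\rho N\log N)$ of them, and Lemma 3 gives the result.

**Theorem 2** *If $F$ consists of $\rho$ monotone runs, a V-Optimal histogram with any given number of buckets can be computed in $O(\rho N\log^3N)$ worst-case time.*

## 5 Running Times on Noisy Data

Noisy vectors tend to have many runs, so Theorem 2 says little about them. In this section we show that noise helps the algorithm of Section 4.2. The algorithm is unchanged and needs no knowledge of the noise.

### 5.1 The Noise Model

Let $Y$ be a random variable with density $p$, and let $p_t$ be the density of $e^tY$. Dots denote derivatives at $t=0$.

**Definition 4** *For $\phi\ge1$, the variable $Y$ is $\phi$-smooth if $t\mapsto p_t$ is twice continuously differentiable as a map into $L^1(\mathbb R)$, with $\int\dot p^2/p\le\phi^2$ and $\int|\ddot p|\le\phi^2$.*

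Let $Z$ be standard normal and $0<\sigma\le1$. Both of the following perturbations of a fixed number $A$ are $(3/\sigma)$-smooth.

- *Multiplicative noise:* $Y=Ae^{\sigma Z}$, for any $A\ne0$. Here $\dot p/p=Z/\sigma$ and $\ddot p/p=(Z^2-1)/\sigma^2$.
- *Additive noise:* $Y=A+\sigma UZ$, with $U>0$ and $|A|\le U$. By scaling, take $U=1$. Then $\xi=\dot p/p=Z^2-1+AZ/\sigma$, so $\mathbb E\xi^2\le3/\sigma^2$. Also $\ddot p/p=\xi^2-Y(2Y-A)/\sigma^2$, whose mean absolute value is at most $9/\sigma^2$.

For the rest of this section, the $F_i$ are independent and $\phi$-smooth. Their distributions may all differ.

### 5.2 The Width of the Corridor

We need to bound $X(0,N)$. The key observation is that changing the price is equivalent to rescaling the data, and a slight rescaling hardly changes the distribution of noisy data.

**Lemma 8** *For fixed $\lambda>0$ and $\epsilon\le1/2$, every fixed interval $I$ of $n$ positions has $\mathbb EX(I)\le4\epsilon^2\phi^2nL$.*

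**Proof.** Halve $I$ recursively down to single positions. For an internal node $J$ of this tree, let $\theta_J(\lambda;F)\in[0,\lambda]$ be the middle term of (1) for the split of $J$. Then

$$V_\lambda(I)=\lambda n-\sum_J\theta_J(\lambda;F),\qquad \sum_J|J|\le nL. \tag{6}$$

Fix $J$, with $m$ positions, and let $P_t$ be the joint density of $(e^tF_i)_{i\in J}$. The scores $\xi_i=\dot p_i/p_i$ of the individual coordinates are independent, with mean zero and variance at most $\phi^2$. The product rule gives

$$\|\dot P\|_1=\mathbb E\Big|\sum_i\xi_i\Big|\le\phi\sqrt m,$$

$$\|\ddot P\|_1\le\sum_i\|\ddot p_i\|_1+\mathbb E\Big|\Big(\sum_i\xi_i\Big)^2-\sum_i\xi_i^2\Big|\le3\phi^2m .$$

Rescaling acts isometrically on $L^1$, so these bounds hold at every $t$. Let $u(t)=\int\theta_J(1;x)P_t(x)\,dx$. Since $0\le\theta_J(1;x)\le1$, we have $|u'|\le\phi\sqrt m$ and $|u''|\le3\phi^2m$.

Errors scale quadratically with the data, so $\theta_J(\lambda;F)=\lambda\,\theta_J(1;\lambda^{-1/2}F)$. Thus $h(\lambda)=\mathbb E\theta_J(\lambda;F)$ equals $\lambda u(-\frac12\ln\lambda)$, and

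$$|h''(\lambda)|=\frac{|u''-2u'|}{4\lambda}\le\frac{2\phi^2m}{\lambda}.$$

Since $(1-\epsilon)\lambda\ge\lambda/2$, it follows that

$$|h((1+\epsilon)\lambda)+h((1-\epsilon)\lambda)-2h(\lambda)|\le4\epsilon^2\phi^2m\lambda .$$

Sum over $J$ and divide by $\lambda$. The linear term in (6) contributes nothing to $X$. ∎

The algorithm's price depends on the data, so a bound on the mean is not enough. Near-additivity turns it into a strong tail bound.

**Lemma 9** *For fixed $\lambda>0$ and $\epsilon\le1/(3\phi\sqrt N)$, every fixed interval $I$ has $\Pr[X(I)>134L]\le N^{-8}$.*

**Proof.** Divide $I$ into at most $L$ blocks, each with at most $\lceil N/L\rceil\le2N/L$ positions. By Lemma 8, every subinterval of a block has $\mathbb EX\le1$.

Scan a block $(a,b]$ from left to right. Put $a_0=a$, and let $a_{s+1}$ be the least $x\in(a_s,b]$ with $X(a_s,x)\ge4$, if there is one. Let $r$ be the number of steps completed. By Lemma 1, adding one position raises $X$ by at most $2$. So each completed part has $X<6$, and the remainder has $X<4$. Then (2) gives $X(a,b)\le8r+4$.

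The event $a_s=x$ depends only on positions up to $x$. If another step is completed, then $X(x,b)\ge2$, by (2) and $X\ge0$. This last event depends only on later positions, and has probability at most $1/2$ by Markov's inequality. Thus $\Pr[r\ge s]\le2^{-s}$, which implies $\mathbb E(3/2)^r\le2$.

Let $K$ be the sum of $r$ over the blocks. By (2), $X(I)\le8K+6L$. The blocks are independent, so

$$\Pr[K\ge16L]\le2^L(2/3)^{16L}\le2^{-8L}\le N^{-8}.$$

This proves the lemma. ∎

**Theorem 3** *Let $F_1,\dots,F_N$ be independent and $\phi$-smooth. The algorithm of Section 4.2 always returns a V-Optimal histogram of $F$. With probability at least $1-16/N^2$, its running time is*

$$O(\phi N^{3/2}\log^3N)$$

*for every choice of $B$. The expected time obeys the same bound. For the two noise models of Section 5.1, one may take $\phi=3/\sigma$.*

**Proof.** The time is always $O(N^2\log^2N)$, so we may assume $\phi<\sqrt N$. Let $\epsilon$ be the largest power of two not exceeding $1/(3\phi\sqrt N)$. It is among the values the algorithm tries.

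Almost surely, all gaps are nonzero. For every $B$, the selected price is one of the numbers

$$\lambda_{i,t}=\frac{t\,(F_{i+1}-F_i)^2}{8N^2},\qquad1\le i<N,\quad1\le t\le8N^5+1 .$$

There are at most $8N^6$ pairs $(i,t)$. Fix one, and condition on $F_i$ and $F_{i+1}$. This fixes the price and leaves the distribution of the other entries unchanged. Lemma 9 therefore applies to $(0,i-1]$ and $(i+1,N]$. By Lemma 1, except with probability $2N^{-8}$,

$$X(0,N)\le X(0,i-1)+X(i+1,N)+6\le268L+6 .$$

By the union bound, this holds at all the prices $\lambda_{i,t}$ with probability at least $1-16/N^2$. In that case $\omega(\epsilon)=O(\phi\sqrt N\log N)$ for every $B$, and (4) gives the running time. The exceptional event adds only $O(\log^2N)$ to the expectation. ∎

## 6 Error-Bounded Histograms

For this problem, [JKM+98] gives time $O(N^2B^*)$, where $B^*$ is the optimal number of buckets. Since $E$ is nonincreasing and $E(N)=0$, binary search finds $B^*$ with $O(\log N)$ calls to a space-bounded algorithm. The values of $B$ tried depend on the data, but the event in Theorem 3 covers all of them at once.

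**Theorem 4** *The error-bounded problem can be solved exactly in $O(\rho N\log^4N)$ time if $F$ has $\rho$ monotone runs. If the $F_i$ are independent and $\phi$-smooth, it can be solved exactly in time $O(\phi N^{3/2}\log^4N)$ with probability at least $1-16/N^2$.*

## 7 Concluding Remarks

We have shown that an exact V-Optimal histogram can be found from a small part of the dynamic programming table in three situations: when the space-error curve bends near $B$, when the data has few monotone runs, and when the data is noisy and $B$ is well above $\phi\sqrt N$. In the last two, the time bounds do not depend on $B$.

Some inputs escape all three results. The periodic vector $(0,1,10,11,0,1,10,11,\dots)$ with $B=N/2$ has both $W$ and $\rho$ of order $N$, and our bound for it is only $O(N^2\log^2N)$. Theorem 3 requires continuous noise, so it does not cover integer counts obtained by sampling. Our bounds also count real operations rather than bit operations. We leave open whether noise permits near-linear time for every $B$.
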